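\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\ZH}{Z^{\rm H}}
\newcommand{\XH}{X^{\rm H}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Optimal sparse approximate inverse smoothers for the Laplacian:\\
compact stencils in every dimension and\\ sharp asymptotics for wide stencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study constant-coefficient sparse approximate inverse (SPAI) smoothers for the standard finite difference Laplacian in dimension $d\ge2$. Optimality refers to the smoothing factor of local Fourier analysis with standard coarsening. He, Liu and Wang found the best symmetric 9-point smoother in 2D and the best symmetric 7-point smoother in 3D, and left the 19-point and 27-point problems unsolved. We give an optimal $3^d$-point smoother in closed form for every $d$, with no symmetry assumption on its competitors. Its smoothing factor is below $17/65$ in every dimension. In 3D we find the optimal 19-point and 27-point factors exactly; they are about $0.2266$ and $0.1970$, against $0.3425$ for seven points. For each fixed $d\ge2$ we prove that the optimal factor over stencils supported in $\{-r,\dots,r\}^d$ is asymptotic to $2(2-\sqrt3)^{r+1}$ as $r\to\infty$.
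\end{abstract}

\noindent\textbf{Key words.} multigrid, sparse approximate inverse, smoothing factor, local Fourier analysis, polynomial approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 65N55, 65F10, 41A10, 41A63

\section{Introduction}
The Poisson problem $-\Delta u=f$ on $(0,1)^d$ with Dirichlet data is the basic model for the design of multigrid methods. Central differences on a uniform mesh of size $h=1/N$ turn it into a linear system
\begin{equation}\label{system}
A_hu_h=b_h,
\end{equation}
where the stencil of $A_h$ has the entry $2d/h^2$ at the center and $-1/h^2$ at the $2d$ nearest neighbors. Throughout, $d\ge2$.

The speed of a multigrid solver for \eqref{system} depends largely on its smoother. On parallel machines it helps if all unknowns can be updated at once. Polynomial smoothers have this property \cite{Brannick,Lottes}, and so do sparse approximate inverse (SPAI) smoothers \cite{TangWan,Broker,Bolten}, which multiply the residual by a fixed sparse matrix. Local Fourier analysis (LFA) assigns a smoothing factor to each stencil, and it is natural to ask for the smallest factor that a given sparsity pattern allows.

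Exact answers are known for a few small patterns. In 2D the best symmetric 5-point smoother has factor $9/41$ \cite{Brandt,Broker,Bolten}. Greif and He \cite{GreifHe} found the factors of particular Vanka-type and mass-matrix smoothers. The closest work to ours is that of He, Liu and Wang \cite{HLW}. By a long case analysis they proved that the best symmetric 9-point smoother in 2D has factor $(9+8\sqrt{10})/215$, and they showed that the best symmetric 7-point smoother in 3D has factor $25/73$. They optimized 19-point and 27-point stencils only heuristically. Recently Krasnopolsky et al.\ \cite{Kras} used numerically optimized 27-point smoothers in a GPU solver; we compare with their stencil in Section~\ref{sec:3d}.

The 9-point theorem of \cite{HLW} is the case $d=2$, $r=1$ of a general problem: find the least smoothing factor $\mu_{d,r}$, under standard coarsening, of a real stencil supported in $\{-r,\dots,r\}^d$. We solve this problem exactly for $r=1$ and asymptotically for large $r$.
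\begin{itemize}
\item For $r=1$ and every $d$, an optimal smoother is obtained by multilinear interpolation of the inverse symbol, and $\mu_{d,1}<17/65$ (Theorem~\ref{thm:compact}). The interpolation rule is also optimal for other coarsening ratios, and for every fully symmetric operator of radius one whose symbol is positive at nonzero frequencies (Theorem~\ref{thm:general}).
\item In 3D we determine optimal 19-point and 27-point smoothers and their exact factors (Theorem~\ref{thm:3d}).
\item For each fixed $d\ge2$, $\mu_{d,r}=(2+o(1))(2-\sqrt3)^{r+1}$ as $r\to\infty$ (Theorem~\ref{thm:wide}). Neither the rate nor the leading constant depends on $d$. This is exponentially smaller than the factor of the best polynomial smoother of the same radius.
\end{itemize}

Section~2 recalls LFA and states the optimization problem. Section~3 contains the main results. Section~4 tabulates the factors and proves Galerkin two-grid bounds for the Dirichlet problem, and Section~5 concludes. The longest proof is in Appendix~A.

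\section{LFA and the optimization problem}
One smoothing step is $u_h\leftarrow u_h+\omega M_h(b_h-A_hu_h)$, with error operator $S_h=I-\omega M_hA_h$. We say that $M_h$ has \emph{radius} $r$ if it is given by a real constant stencil supported in $\{-r,\dots,r\}^d$. With standard coarsening the high frequencies are $T^{\rm H}=[-\frac\pi2,\frac{3\pi}2)^d\setminus[-\frac\pi2,\frac\pi2)^d$, and the smoothing factor is \cite{Trottenberg}
\[
\mu_{\rm loc}(\omega M_h)=\sup_{\theta\in T^{\rm H}}|\widetilde S_h(\theta)|,\qquad
\widetilde S_h=1-\omega\widetilde M_h\widetilde A_h .
\]
A tilde denotes the Fourier symbol. We define $\mu_{d,r}$ as the infimum of $\mu_{\rm loc}$ over all $\omega\in\mathbb R$ and all $M_h$ of radius $r$.

Put $z_i=\sin^2(\theta_i/2)$. Then
\[
\widetilde A_h=\frac4{h^2}\lambda(z),\qquad \lambda(z)=z_1+\dots+z_d,
\]
and the closure of $T^{\rm H}$ is mapped onto $\ZH=\{z\in[0,1]^d:\max_iz_i\ge\frac12\}$. Let $\cP_r$ be the space of real polynomials of degree at most $r$ in each variable. Call a stencil \emph{even} if it is invariant under each coordinate reflection. The symbols of even stencils of radius $r$ are exactly the functions $\frac{h^2}4p(z)$ with $p\in\cP_r$. We write $M[p]$ for the stencil with this symbol. It is found by replacing $z_i$ with $\frac14[-1\ \ 2\ \ {-1}]$ in direction $i$.

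The function $\mu_{\rm loc}$ is convex and is invariant under reflections and permutations of the coordinates. Averaging a stencil over either group therefore does not increase it. In particular,
\begin{equation}\label{minmax}
\mu_{d,r}=\min_{p\in\cP_r}\max_{\ZH}|1-\lambda p|.
\end{equation}
If $|1-\lambda p|\le\mu<1$ on $\ZH$, then $1\le\lambda p/(1-\mu)\le(1+\mu)/(1-\mu)$ there. Conversely, $1\le\lambda p\le\Lambda$ gives a factor at most $(\Lambda-1)/(\Lambda+1)$ when $\omega=2/(\Lambda+1)$. So \eqref{minmax} is equivalent to the problem
\begin{equation}\label{major}
\text{minimize }\ \Lambda=\max_{\ZH}\lambda p\quad\text{subject to}\quad p\ge1/\lambda\ \text{ on }\ZH,
\end{equation}
whose minimal value gives
\begin{equation}\label{muomega}
\mu_{\rm opt}=\frac{\Lambda-1}{\Lambda+1},\qquad \omega_{\rm opt}=\frac2{\Lambda+1}.
\end{equation}

\section{Optimal SPAI smoothers}

\subsection{Compact stencils in any dimension}
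For $r=1$ the feasible set of \eqref{major} turns out to have a pointwise smallest element. This is not special to $\lambda$, so we prove it more generally. Let $e_1,\dots,e_d$ be the unit vectors, and for $0<\tau<1$ put
\[
Z_\tau=\{z\in[0,1]^d:\max_iz_i\ge\tau\},\qquad
\mathcal N_\tau=\bigl(\{0,1\}^d\setminus\{0\}\bigr)\cup\{\tau e_1,\dots,\tau e_d\}.
\]
Coarsening by a factor $k$ gives the high-frequency set $Z_\tau$ with $\tau=\sin^2(\pi/(2k))$. In particular $\ZH=Z_{1/2}$.

\begin{lemma}\label{lem:min}
Suppose that $\phi:Z_\tau\to\mathbb R$ is concave on every axis-parallel segment contained in $Z_\tau$. If $\phi\ge0$ on $\mathcal N_\tau$, then $\phi\ge0$ on $Z_\tau$.
\end{lemma}
\begin{proof}
By symmetry it suffices to treat the box $[\tau,1]\times[0,1]^{d-1}$. By concavity in one variable at a time, it suffices to treat its vertices. They all lie in $\mathcal N_\tau$ except the points $(\tau,\alpha)$ with $0\ne\alpha\in\{0,1\}^{d-1}$. Such a point lies on the segment from $(0,\alpha)$ to $(1,\alpha)$, which is contained in $Z_\tau$ and has both ends in $\mathcal N_\tau$.
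\end{proof}

\begin{theorem}\label{thm:general}
Let $a\in\cP_1$ be positive on $[0,1]^d\setminus\{0\}$, with $a(e_1)=\dots=a(e_d)$. There is exactly one $p_*\in\cP_1$ that equals $1/a$ on $\mathcal N_\tau$. If $p\in\cP_1$ and $p\ge1/a$ on $Z_\tau$, then
\begin{equation}\label{least}
1/a\le p_*\le p\qquad\text{on }Z_\tau.
\end{equation}
Consequently, for the operator with symbol $4a(z)/h^2$ and the high-frequency set $Z_\tau$, the smoother $M[p_*]$ is optimal among all stencils of radius one. Its factor and relaxation parameter are given by \eqref{muomega} with $\Lambda=\max_{Z_\tau}ap_*$.
\end{theorem}
\begin{proof}
An element of $\cP_1$ is determined by its values on $\{0,1\}^d$, and these values are arbitrary. The interpolation conditions fix all of them except $p_*(0)$. The condition at $\tau e_i$ reads
\[
(1-\tau)p_*(0)+\frac{\tau}{a(e_i)}=\frac1{(1-\tau)a(0)+\tau a(e_i)}.
\]
This equation is the same for every $i$, and it determines $p_*(0)$.

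On an axis-parallel segment in $Z_\tau$ the functions $a,p,p_*$ are affine and $1/a$ is convex. Lemma~\ref{lem:min}, applied to $p_*-1/a$ and to $p-p_*$, gives \eqref{least}. The reduction to \eqref{major} used only reflections and scaling, so it holds with $a$ and $Z_\tau$ in place of $\lambda$ and $\ZH$. By \eqref{least}, $p_*$ solves the reduced problem.
\end{proof}

Theorem~\ref{thm:general} covers multilinear finite elements on uniform grids, and also the compact higher-order schemes for which smoothers were computed numerically in \cite{Kras}.

We now take $a=\lambda$ and $\tau=\frac12$. Then $p_*(0)=3$, and $p_*$ is
\begin{equation}\label{pd}
p_d(z)=\sum_{\alpha\in\{0,1\}^d}\gamma_{\alpha_1+\dots+\alpha_d}\prod_{i=1}^dz_i^{\alpha_i}(1-z_i)^{1-\alpha_i},
\qquad \gamma_0=3,\quad\gamma_k=\frac1k\ \ (k\ge1).
\end{equation}
Equivalently, $p_d(z)=\E\gamma_K$, where $K$ is a sum of independent Bernoulli variables with means $z_1,\dots,z_d$. To locate the maximum of $\lambda p_d$ we use an averaging argument of Hoeffding \cite{Hoeffding}.

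\begin{lemma}\label{lem:even}
Let $p(z)=\E\eta_K$, where $\eta_k-2\eta_{k+1}+\eta_{k+2}>0$ for $0\le k\le d-2$. Replacing any group of coordinates by their mean does not decrease $p$. Up to a permutation, every maximizer of $\lambda p$ on $\ZH$ has the form
\[
(\tfrac12,u,\dots,u)\ \text{ with }u\le\tfrac12,\qquad\text{or}\qquad(u,\dots,u)\ \text{ with }u\ge\tfrac12.
\]
\end{lemma}
\begin{proof}
As a function of two coordinates, $p=c_0+c_1(z_i+z_j)+c_2z_iz_j$. Here $c_2$ is an average of second differences of $\eta$, so $c_2>0$. Moving two unequal coordinates towards each other, with their sum fixed, thus increases $p$ strictly. Among all points with a given sum over a group of coordinates, and with the others fixed, $p$ is therefore largest when the group is constant. This is the first claim. If $z_1$ is the largest coordinate of a maximizer on $\ZH$, the same move shows that $z_2=\dots=z_d$, and that $z_1=z_2$ unless $z_1=\frac12$.
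\end{proof}

\begin{theorem}\label{thm:compact}
Let $d\ge2$ and $\Lambda_d=\max_{\ZH}\lambda p_d$.
\begin{enumerate}
\item[(i)] The smoother $M[p_d]$ with $\omega_{\rm opt}=2/(\Lambda_d+1)$ is optimal among all stencils of radius one, and $\mu_{d,1}=(\Lambda_d-1)/(\Lambda_d+1)$. Among even stencils the optimal product $\omega M_h$ is unique.
\item[(ii)] For $d\ge3$ we have $\Lambda_d=\max_{0\le u\le1/2}f_d(u)$, where
\[
f_d(u)=\Bigl(\frac12+(d-1)u\Bigr)\sum_{k=0}^{d-1}\frac{\gamma_k+\gamma_{k+1}}2\binom{d-1}ku^k(1-u)^{d-1-k}.
\]
\item[(iii)] The sequence $\Lambda_d$ increases strictly to $\sup_{t\ge0}f_\infty(t)$, where
\[
f_\infty(t)=\Bigl(\frac12+t\Bigr)e^{-t}\sum_{k\ge0}\frac{\gamma_k+\gamma_{k+1}}2\,\frac{t^k}{k!}.
\]
For every $d$ we have $\Lambda_d<41/24$, that is, $\mu_{d,1}<17/65$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Optimality is Theorem~\ref{thm:general}. The sequence $\gamma$ has positive second differences, so Lemma~\ref{lem:even} applies. The function $\lambda p_d$ equals $1$ at $\frac12e_1$ and at $(1,\dots,1)$, and equals $\frac98$ at $\frac34e_1$. Hence every maximizer lies in the open cube $(0,1)^d$. Choose a maximizer $z^*$ with $z_1^*\ge\frac12$.

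Let $p\in\cP_1$ also solve \eqref{major}, and put $D=p-p_d$. By \eqref{least}, $D\ge0$ on $\ZH$, so $D$ vanishes at $z^*$ and its permutations. Now $D(z^*)$ is a combination, with positive weights, of the nonnegative numbers $D(z_1^*,\alpha)$, $\alpha\in\{0,1\}^{d-1}$. These numbers therefore vanish. For $\alpha\ne0$ it follows in the same way that $D(0,\alpha)=D(1,\alpha)=0$. Using a permutation of $z^*$ we also get $D(e_1)=0$, and then $D(z_1^*e_1)=0$ gives $D(0)=0$. Thus $D=0$.

(ii) We have $f_d(u)=(\lambda p_d)(\frac12,u,\dots,u)$. By Lemma~\ref{lem:even} it suffices to show that $G_d(u)=(\lambda p_d)(u,\dots,u)$ is nonincreasing on $[\frac12,1]$. Put $\psi_0=0$ and $\psi_k=k\gamma_{k-1}$, so that $\psi=(0,3,2,\frac32,\frac43,\dots)$. The Bernstein coefficients of $G_d$ in degree $d+1$ are $\frac d{d+1}\psi_k$. Hence
\begin{equation}\label{diag}
G_d'(u)=d\sum_{k=0}^d(\psi_{k+1}-\psi_k)\binom dku^k(1-u)^{d-k}.
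\end{equation}
All differences after the first are negative. Keeping two terms gives $G_d'(u)\le d(1-u)^{d-1}\bigl(3(1-u)-du\bigr)$, which is nonpositive for $d\ge3$ and $u\ge\frac12$.

(iii) Since $p_{d+1}(z,0)=p_d(z)$ and no maximizer has a zero coordinate, $\Lambda_d<\Lambda_{d+1}$. Fix $t\ge0$ and let $d\ge t+1$. Appending a zero coordinate and averaging shows that $f_d(t/(d-1))$ is nondecreasing in $d$. It is at most $\Lambda_d$, and it tends to $f_\infty(t)$ by the Poisson limit theorem. Together with (ii), this gives $\Lambda_d\to\sup f_\infty$.

It remains to prove $f_\infty(t)<41/24$ for all $t\ge0$. Write $f_\infty(t)=e^{-t}\sum_k\phi_kt^k/k!$. Then $\phi_0=1$, $\phi_1=\frac{19}8$, and
\[
\phi_k=1+\frac1{2(k-1)}+\frac1{4k}+\frac1{4(k+1)}\le\phi_2=\frac{41}{24}\qquad(k\ge2).
\]
Therefore
\[
e^t\Bigl(\frac{41}{24}-f_\infty(t)\Bigr)\ge\frac{17}{24}-\frac23t+\frac5{96}t^3+\frac{103}{5760}t^4+\frac{59}{14400}t^5 .
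\]
The polynomial on the right is convex on $[0,\infty)$ and has negative slope at $t=1.4$. At $t=1.5$ its value exceeds $0.005$ and its slope lies in $(0,0.04)$. Its minimum is thus attained in $[1.4,1.5]$ and exceeds $0.005-0.004>0$.
\end{proof}

For $d=2$, formula \eqref{pd} gives
\[
M[p_2]=\frac{h^2}{128}\begin{bmatrix}3&10&3\\10&44&10\\3&10&3\end{bmatrix},
\]
which is $\frac3{16}$ times the smoother $M_9$ of \cite[Theorem~3.1]{HLW}.

The uniform bound in (iii) fails for the $(2d+1)$-point pattern. After averaging, such a smoother is an affine function of $\lambda\in[\frac12,d]$. Its best factor is $1/T_2\bigl(\frac{2d+1}{2d-1}\bigr)$, where $T_n$ is the Chebyshev polynomial, and this tends to $1$ as $d\to\infty$.

Applying $M[p_d]$ does not require $3^d$ operations per point. The polynomial $p_d$ is a linear combination of the elementary symmetric polynomials $\sigma_k(z)$. The recursion
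\[
\sigma_k(z_1,\dots,z_j)=\sigma_k(z_1,\dots,z_{j-1})+z_j\sigma_{k-1}(z_1,\dots,z_{j-1})
\]
applies all of them to a grid function with $d(d+1)/2$ three-point sweeps.

\subsection{3D case}\label{sec:3d}
Let $\Upsilon(s_0,s_1,s_2,s_3)$ be the stencil on $\{-1,0,1\}^3$ whose entry is $h^2s_j$ at the offsets with $j$ nonzero coordinates. A 19-point stencil is any stencil of radius one whose eight corner entries vanish.

\begin{theorem}\label{thm:3d}
Let $d=3$. The smoothers
\[
M_{27}=\frac1{1536}\Upsilon(376,76,22,7),\qquad M_{19}=\frac1{1536}\Upsilon(404,76,15,0)
\]
are optimal among all real 27-point and 19-point stencils, respectively. Their factors and parameters are given by \eqref{muomega} with
\begin{align*}
M_{27}:&\quad\Lambda=\frac{756647+3169\sqrt{3169}}{627264},&\mu_{\rm opt}&\approx0.1970,&\omega_{\rm opt}&\approx0.8030,\\
M_{19}:&\quad\Lambda=\frac{2080837+13789\sqrt{13789}}{2332800},&\mu_{\rm opt}&\approx0.2266,&\omega_{\rm opt}&\approx0.7734.
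\end{align*}
\end{theorem}
\begin{proof}
We have $p_3=3-2\sigma_1+\frac32\sigma_2-\frac76\sigma_3$ and $M[p_3]=M_{27}$. The cubic
\[
f_3(u)=\tfrac1{24}(24+66u-109u^2+44u^3)
\]
attains its maximum on $[0,\frac12]$ at $u=(109-\sqrt{3169})/132$. Substituting this value and using Theorem~\ref{thm:compact} proves the claim for $M_{27}$.

Next, $M_{19}=M[\hat p]$ with $\hat p=(65-34\sigma_1+15\sigma_2)/24$. Thus $\hat p=\E\eta_K$ with $\eta=(\frac{65}{24},\frac{31}{24},\frac12,\frac13)$. Since $\eta_0+\eta_1=4$ and $\eta_k\ge1/k$ for $k\ge1$, Lemma~\ref{lem:min} gives $\hat p\ge1/\lambda$ on $\ZH$. The second differences of $\eta$ equal $\frac58$, so Lemma~\ref{lem:even} applies. On the diagonal, $\lambda\hat p$ has derivative $(65-204u+135u^2)/8$. This convex function is negative at $u=\frac12$ and at $u=1$, hence on $[\frac12,1]$. So $\max_{\ZH}\lambda\hat p$ is the maximum on $[0,\frac12]$ of
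\[
(\lambda\hat p)(\tfrac12,u,u)=\tfrac1{48}(48+139u-197u^2+60u^3).
\]
It is attained at $u_*=(197-\sqrt{13789})/180\in(\frac13,\frac12)$ and has the stated value.

For the lower bound, note that averaging over reflections and permutations preserves the 19-point pattern. It therefore suffices to consider feasible polynomials $p=\E(\eta_K+\delta_K)$ in \eqref{major} without a $z_1z_2z_3$ term. The latter condition is $\delta_0-3\delta_1+3\delta_2-\delta_3=0$. Feasibility at $(\frac12,0,0)$, $(1,1,0)$ and $(1,1,1)$ gives $\delta_0+\delta_1\ge0$, $\delta_2\ge0$ and $\delta_3\ge0$. Hence $4\delta_1=(\delta_0+\delta_1)+3\delta_2-\delta_3\ge-\delta_3$. At $u=u_*$ we obtain
\begin{align*}
2(p-\hat p)(\tfrac12,u,u)&=(1-u)^2(\delta_0+\delta_1)+2u(1-u)(\delta_1+\delta_2)+u^2(\delta_2+\delta_3)\\
&\ge\tfrac12u(3u-1)\delta_3\ge0.
\end{align*}
Thus $\max_{\ZH}\lambda p\ge\max_{\ZH}\lambda\hat p$.
\end{proof}

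The value $0.197$ also appears, without stencil coefficients, in a commented-out table row in the arXiv source file of \cite{HLW}. A smaller figure, $0.1888$, is reported in \cite[Table~1]{Kras} for $\Upsilon(0.1432,0.0284,0.0081,0.0025)$ with $\omega=1.3699$. That figure is not the supremum over all high frequencies, since these coefficients give
\[
\widetilde S_h(\tfrac\pi2,0,0)=1-2\cdot1.3699\,(0.1432+4\cdot0.0284+4\cdot0.0081)>0.207 .
\]
So $M_{27}$ improves on that stencil as well.

\subsection{Wide stencils}
A polynomial of degree $r$ in $A_h$ has radius $r$. The best smoother of this kind is the Chebyshev smoother (see \cite{Brannick}), whose factor is
\[
\frac1{T_{r+1}\bigl(\frac{2d+1}{2d-1}\bigr)}\sim2\Bigl(\frac{\sqrt{2d}-1}{\sqrt{2d}+1}\Bigr)^{r+1}.
\]
The base is $\frac13$ in 2D, about $0.420$ in 3D, and tends to $1$ with $d$. For general stencils the exact base is $2-\sqrt3\approx0.268$ in every dimension.

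\begin{theorem}\label{thm:wide}
For all $d\ge2$ and $r\ge0$ we have $\mu_{d,r}\ge1/T_{r+1}(2)$. For each fixed $d\ge2$,
\[
\mu_{d,r}=\frac{1+o(1)}{T_{r+1}(2)}=(2+o(1))\,(2-\sqrt3)^{r+1}\qquad(r\to\infty).
\]
This asymptotic value is attained by even stencils that also satisfy $|\widetilde S_h(\theta)|<1$ for every $\theta\notin2\pi\mathbb Z^d$.
\end{theorem}
\begin{proof}
Let $p\in\cP_r$. The segment $z=(\frac12,\frac{1-t}2,0,\dots,0)$, $-1\le t\le1$, lies in $\ZH$. On it, $1-\lambda p$ is a polynomial in $t$ of degree at most $r+1$, and this polynomial equals $1$ at $t=2$. By Chebyshev's extremal property \cite{Rivlin}, its maximum modulus on $[-1,1]$ is at least $1/T_{r+1}(2)$. With \eqref{minmax} this gives the lower bound. The remaining claims are proved in Appendix~A.
\end{proof}

The last statement of the theorem shows that the gain does not come from amplifying low frequencies. The comparison with Chebyshev smoothers is at equal radius, and hence at equal width of the halo needed in a parallel code. It is not a comparison at equal arithmetic cost.

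\section{Numerical values and two-grid rates}
Table~\ref{tab} lists values obtained from the formulas of Section~3.

\begin{table}[ht]
\centering
\caption{Optimal smoothing factors, rounded to four digits.}\label{tab}
\smallskip
\begin{tabular}{|l|cccc|}
\hline
pattern&$d=2$&$d=3$&$d=4$&$d\to\infty$\\\hline
one point (damped Jacobi)&0.6000&0.7143&0.7778&1\\
$2d+1$ points&0.2195&0.3425&0.4336&1\\
19 points&--&0.2266&--&--\\
$3^d$ points&0.1595&0.1970&0.2143&0.2606\\\hline
\end{tabular}
\end{table}

We report no timing experiments. Instead we prove that the compact smoothers give fast two-grid convergence for the Dirichlet problem itself. Let $N\ge4$ be even, let $\Pi$ be multilinear interpolation from the mesh of size $2h$, and let
\[
C_h=I-\Pi(\Pi^TA_h\Pi)^{-1}\Pi^TA_h
\]
be the Galerkin coarse-grid correction. (The experiments in \cite{HLW} use a rediscretized coarse operator.) The stencil $M_h=M[p_d]$ is applied to residuals extended by zero at the boundary.

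\begin{theorem}\label{thm:tg}
In this setting, for every even $N\ge4$, the spectral radius of $C_hS_h$ is at most
\[
\mu_{2,1}\ \text{ if }d=2,\ \omega=\omega_{\rm opt};\qquad
\tfrac15\ \text{ if }d=3,\ \omega=\tfrac45;\qquad
\tfrac13\ \text{ if }d\ge2,\ \omega=\tfrac23 .
\]
\end{theorem}
\begin{proof}
The operator $C_h$ is the $A_h$-orthogonal projection onto $\{e:\Pi^TA_he=0\}$, and $S_h$ is $A_h$-self-adjoint. Each nonzero eigenvalue of $C_hS_h$ therefore has the form
\[
1-\omega\,\frac{v^TM_hv}{v^TA_h^{-1}v},\qquad v\ne0,\quad\Pi^Tv=0 .
\]
It suffices to show that this quotient lies in $[1,\Lambda_2]$, $[1,\frac32]$ and $[1,2]$ in the three cases. The discrete sine modes diagonalize $A_h$ and $M_h$. The eigenvalues are the symbols at $z_i=\sin^2(k_i\pi h/2)$, $1\le k_i<N$.

\emph{Upper bounds.} The quotient is at most $\max_{[0,1]^d}\lambda p_d$, which equals $\max_{[0,1]}G_d$ by Lemma~\ref{lem:even}. For $d=2$, \eqref{diag} shows that $G_2$ increases on $[0,\frac12]$, so this maximum is $\Lambda_2$. For $d=3$,
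\[
3-2G_3(u)=3\bigl(1-3u+\tfrac32u^2\bigr)^2+\tfrac14u^4\ge0 .
\]
For general $d$, appending zeros and averaging gives $G_d(t/d)\le e^{-t}\sum_k\psi_kt^k/k!$. This is less than $2$, because $\sum_k(2-\psi_k)t^k/k!\ge2-t+t^3/12\ge\frac23$.

\emph{Lower bound.} Put $w(z)=\prod_i(1-z_i)=\Pr(K=0)$, so that $w\ge1-\lambda$. By the Cauchy--Schwarz inequality, $\E[K^{-1};K>0]\ge(1-w)^2/\lambda$. Hence
\begin{equation}\label{lowfreq}
p_d-\frac1\lambda\ge3w-\frac{w(2-w)}\lambda\ge w\Bigl(2-\frac1\lambda\Bigr).
\end{equation}
Modes with some $k_i=N/2$ lie in $\ker\Pi^T$ and satisfy $p_d\ge1/\lambda$. The other modes form groups of $2^d$ harmonics $z^\alpha$, $\alpha\in\{0,1\}^d$. Here $z^0\in(0,\frac12)^d$, and $z^\alpha$ is obtained by replacing $z^0_i$ with $1-z^0_i$ whenever $\alpha_i=1$. Write $w_\alpha,\lambda_\alpha$ for the values at $z^\alpha$, and note that $\sum_\alpha w_\alpha=1$. With suitable signs of the modes, $\Pi^Tv=0$ means that the coefficients of $v$ satisfy $\sum_\alpha w_\alpha v_\alpha=0$ in each group. By \eqref{lowfreq} it is enough to prove
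\[
\sum_\alpha w_\alpha(2-1/\lambda_\alpha)v_\alpha^2\ge0 .
\]
If $\lambda_0\ge\frac12$, all terms are nonnegative. Otherwise we use $\lambda_\alpha\ge1-\lambda_0$ for $\alpha\ne0$, together with the Cauchy--Schwarz bound $w_0^2v_0^2\le(1-w_0)\sum_{\alpha\ne0}w_\alpha v_\alpha^2$. The sum is then at least
\[
(1-2\lambda_0)\,w_0v_0^2\Bigl(\frac{w_0}{(1-w_0)(1-\lambda_0)}-\frac1{\lambda_0}\Bigr),
\]
which is nonnegative because $w_0\ge1-\lambda_0$.
\end{proof}

\section{Conclusion}
The 9-point smoother of He, Liu and Wang is the two-dimensional member of an explicit family of optimal compact smoothers, whose factors stay below $17/65$ in every dimension. We also solved the 19-point problem in 3D, and found the exact rate and leading constant of the optimal factor for large radius. The stencils in the last result come from an existence proof, and its $o(1)$ term is not claimed to be uniform in $d$. We do not know whether $\mu_{2,r}=1/T_{r+1}(2)$ holds exactly for large $r$. It would also be useful to have explicit wide stencils that attain the optimal rate at low cost.

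\appendix
\section*{Appendix A: the upper bound in Theorem~\ref{thm:wide}}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

We use the variables $x_k=1-2z_k=\cos\theta_k$ and the maximum norm $|\cdot|$ on $\C^d$. Put $n=r+1$, $\rho=2-\sqrt3$, $\one=(1,\dots,1)$, and
\[
Q=[-1,1]^d,\qquad\XH=\{x\in Q:\min_kx_k\le0\},\qquad H=\Bigl\{x\in\C^d:\sum_kx_k=d\Bigr\}.
\]
The hyperplane $H$ is the complex zero set of $\lambda$. Fix $\varepsilon>0$. Positive constants $c,C$ may depend on $d$ and $\varepsilon$, but not on $n$, and $n$ is assumed large. We shall construct $q\in\cP_n$ with
\begin{equation}\label{goal}
q=1\ \text{on }H,\qquad\max_{\XH}|q|\le\bigl(2(1+\varepsilon)^2+o(1)\bigr)\rho^n,\qquad|q|<1\ \text{on }Q\setminus\{\one\}.
\end{equation}
Then $p=(1-q)/\lambda$ belongs to $\cP_r$, and $q$ is the symbol of $I-M[p]A_h$. Since $1/T_n(2)\sim2\rho^n$, the theorem follows by letting $\varepsilon\to0$ slowly with $n$.

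We first build explicit polynomials near finitely many points of $H$, and then remove the remaining error by $L^2$ extension. Correcting a local model in this way is a standard method in complex analysis. The use of a plurisubharmonic weight to measure the distance to the singular set comes from Bernstein--Walsh theory; see \cite{BosLev} for general notions of degree.

Let $g(t)=\log|t+\sqrt{t^2-1}|\ge0$ be the Green function of $[-1,1]$. It is subharmonic on $\C$ and locally H\"older continuous with exponent $\frac12$, and $g(t)=\log(1+|t|)+O(1)$. On $[1,\infty)$ it is increasing and strictly concave. Its level curves are ellipses with semiaxes $\cosh g$ and $\sinh g$, so
\begin{equation}\label{green}
g(|t|)\le g(t)\le|t|,\qquad\sinh g(t)\ge\dist(t,[-1,1]).
\end{equation}
Bernstein's growth inequality, applied in each variable, states that a polynomial $P$ of degree at most $m_k$ in $x_k$ satisfies
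\begin{equation}\label{bernstein}
|P(x)|\le\max_Q|P|\cdot\exp\sum_km_kg(x_k),\qquad x\in\C^d.
\end{equation}

Put $L=g(2)=-\log\rho$ and $\kappa=g(2)/g(3)=0.747\ldots\in(\frac12,\frac34)$. Define
\[
R(x)=4\prod_k\frac{1+x_k}2-1,\qquad U_t=(1-t)\sum_kg(x_k)+t\,g(R),\qquad U=\max_{0\le t\le\kappa}U_t .
\]
The function $U=\max\{U_0,U_\kappa\}$ is continuous and plurisubharmonic. We have $|R|\le1$ on $\XH$ and $-1\le R\le3$ on $Q$. Therefore
\begin{equation}\label{Ubasic}
U=0\ \text{on }\XH,\qquad U\le L\ \text{on }Q,\qquad\log(1+|x|)-C\le U\le U_0+C\ \text{on }\C^d.
\end{equation}
Let $\Xi\subset H$ consist of $\one$ and all permutations of $\xi^*=(0,2,1,\dots,1)$. For $x=\xi+y\in H$ with $y$ small, direct expansion gives
\begin{align}
R&=3+O(|y|^2)&&\text{if }\xi=\one,\label{exp1}\\
x_2=2-y_1-\sum_{k\ge3}y_k,\qquad R&=2+2y_1+\frac12\sum_{k\ge3}y_k+O(|y|^2)&&\text{if }\xi=\xi^*.\label{exp2}
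\end{align}

\begin{lemma}\label{lem:weight}
On $H$ we have $U(x)\ge L+c\min\{1,\dist(x,\Xi)\}$.
\end{lemma}
\begin{proof}
Let $x\in H$ and $u_k=\re z_k$. Since $\sum u_k=0$, the positive parts $u_k^+$ and the negative parts $u_k^-$ have a common sum $s$. The function $t\mapsto g(1+2t)$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Thus
\[
U_0\ge\sum_kg(1+2u_k^-)\ge g(1+2s),
\]
which exceeds $L$ if $s>\frac12$. If $s\le\frac12$, then
\begin{equation}\label{chain}
|R|+1\ge4\prod_k|1-z_k|\ge4\prod_k(1-u_k)\ge4(1-s)(1+s),
\end{equation}
and so $U_\kappa\ge(1-\kappa)g(1+2s)+\kappa g(3-4s^2)$. The right side is strictly concave in $s$ and equals $L$ at $s=0$ and at $s=\frac12$. Hence $U\ge L$ on $H$. Equality requires $s\in\{0,\frac12\}$ and equality throughout \eqref{chain}. In that case $z$ is real and has at most one positive and one negative entry, so $x\in\Xi$.

Since $U$ is continuous and tends to infinity, it remains to consider $x=\xi+y\in H$ with $\xi\in\Xi$ and $y$ small. Put $\delta(t)=\dist(t,(-\infty,0])$. By \eqref{green},
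\[
g(1+t)\ge\delta(t)-O(|t|^2),\qquad g(t)\ge|\im t|-O(|t|^2).
\]
If $\xi=\one$, then $\sum y_k=0$ gives $\sum|y_k|\le3\sum\delta(y_k)$, and \eqref{exp1} yields $U_\kappa\ge L+c|y|$. If $\xi=\xi^*$, then \eqref{exp2} and $g(2+t)=L+\re t/\sqrt3+O(|t|^2)$ give
\begin{align*}
\sqrt3\,(U_t-L)\ge{}&(3t-1)\re y_1+\bigl(\tfrac32t-1\bigr)\sum_{k\ge3}\re y_k\\
&+\sqrt3\,(1-t)\Bigl(|\im y_1|+\sum_{k\ge3}\delta(y_k)\Bigr)-O(|y|^2).
\end{align*}
Take $t=0$ if $\re y_1\le0$ and $t=\frac12$ otherwise. In both cases the right side is at least $\frac14\sum_{k\ne2}|y_k|-O(|y|^2)\ge c|y|$. The other points of $\Xi$ follow by symmetry.
\end{proof}

We use the Ohsawa--Takegoshi extension theorem \cite{OT,Ohsawa} in the following form (see also \cite{GuanZhou}, Section~3.9 of the arXiv version). Let $\varphi$ be plurisubharmonic on $\C^d$, and let $f$ be holomorphic on $H$ with $\int_H|f|^2e^{-\varphi}<\infty$. Then there is an entire function $F$ with $F=f$ on $H$ and
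\begin{equation}\label{OT}
\int_{\C^d}\frac{|F|^2e^{-\varphi}}{(1+|\lambda|^2)^2}\le C_d\int_H|f|^2e^{-\varphi}.
\end{equation}
The integrals are with respect to Lebesgue measure, and $C_d$ depends only on $d$.

\begin{lemma}\label{lem:ext}
Let $f$ be a real polynomial with $|f|\le\beta e^{(n-d-2)U}$ on $H$. Then there is $F\in\cP_n$ with $F=f$ on $H$ and $|F|\le C\beta n^{2d}e^{nU}$ on $Q$.
\end{lemma}
\begin{proof}
Apply \eqref{OT} with $\varphi=2(n-2)U$. By \eqref{Ubasic}, the right side is at most $C\beta^2\int_H(1+|x|)^{-2d}\le C\beta^2$. The mean value inequality on unit balls gives
\[
|F(x)|=O\Bigl((1+|x|)^2\prod_k(1+|x_k|)^{n-2}\Bigr),
\]
with a constant depending on $n$ and $\beta$. By Cauchy's estimates, $F$ is a polynomial of degree at most $n$ in each variable. On the ball of radius $n^{-2}$ about $x\in Q$ we have $U\le U(x)+C/n$, by H\"older continuity. The mean value inequality on this ball gives the stated bound. Finally, replace $F$ by $\frac12\bigl(F(x)+\overline{F(\bar x)}\bigr)$ to make its coefficients real.
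\end{proof}

For $\xi\in\Xi$ define
\[
J_\xi=\{k:\xi_k\ne2\},\qquad D_\xi(x)=\max_{k\in J_\xi}|x_k-\xi_k|,\qquad\Gamma_\xi(x)=\sum_{k\in J_\xi}g(x_k).
\]
On $H$ any one coordinate is an affine function of the others. With \eqref{Ubasic} this gives
\begin{equation}\label{onH}
D_\xi(x)\le|x-\xi|\le dD_\xi(x),\qquad U\le2\Gamma_\xi+C\qquad\text{on }H.
\end{equation}

Fix a real polynomial $\chi(\zeta)$ that is divisible by $1-\zeta^4$ and satisfies $\chi(\rho)=1$ and $|\chi|\le1+\varepsilon$ on the unit circle. To obtain one, consider $(1-\zeta^4)/(1-s\zeta^4)$ with $0<s<1$. Its modulus on the circle is at most $2/(1+s)$, and its value at $\rho$ tends to $1$ as $s\uparrow1$. Take $s$ close to $1$, truncate the geometric series, and normalize.

\begin{lemma}\label{lem:local}
Let $P_\one=T_l(R)/T_l(3)$ with $l=\lfloor\kappa n\rfloor$. There are polynomials $P_\xi\in\cP_n$, for $\xi\in\Xi\setminus\{\one\}$, such that the following hold for all $\xi\in\Xi$.
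\begin{enumerate}
\item[(a)] $P_\xi$ has degree at most $3n/4$ in $x_k$ for $k\in J_\xi$, and $|P_\xi|\le C\rho^n\exp\bigl((n+1)U-\frac n4\Gamma_\xi\bigr)$ on $\C^d$.
\item[(b)] $P_\xi(\xi)=1$, and $c\le|P_\xi(x)|\le C$ for $x\in H$ with $|x-\xi|\le dn^{-1/2}$.
\item[(c)] If $\xi_j=2$, then $|P_\xi|\le Ce^{-cn}$ on $Q$, and
\[
|P_\xi(x)|\le(2+o(1))\,\rho^n\,|\chi(e^{i\theta_j})|\,\bigl((1+\varepsilon)^2+CD_\xi(x)\bigr)^{1/2}\qquad\text{on }\XH.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $\xi=\one$, part (a) follows from $T_l(3)\ge c\rho^{-n}$ and $l\,g(R)=nU_{l/n}-(n-l)\Gamma_\one$. Part (b) holds because $R=3+O(1/n)$ there, by \eqref{exp1}.

By symmetry it remains to treat $\xi=\xi^*$. For $k>\deg\chi$ and $t=\frac12(\zeta+\zeta^{-1})$ put
\[
\Phi_k(t)=\frac{\zeta^{-k}\chi(\zeta)+\zeta^k\chi(\zeta^{-1})}2,\qquad
\Psi_k(t)=\frac{\zeta^{-k}\chi(\zeta)-\zeta^k\chi(\zeta^{-1})}{\zeta^{-1}-\zeta}.
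\]
These are real polynomials in $t$ of degrees at most $k$ and $k-1$. For $t\in[-1,1]$,
\begin{equation}\label{pyth}
\Phi_k(t)^2+(1-t^2)\Psi_k(t)^2=|\chi(\zeta)|^2,\qquad|\Psi_k(t)|\le C .
\end{equation}
The second bound is uniform in $k$ because $\chi(\pm1)=0$. Put $n_2=\lfloor n/3\rfloor$, $n_1=n-n_2$ and $n_3=\lfloor n/(2\sqrt3)\rfloor$, and define
\[
G(x)=\Bigl(\Phi_{n_1}(x_2)\Phi_{n_2}(R)-(1-x_2^2)\Psi_{n_1}(x_2)\Psi_{n_2}(R)\Bigr)\prod_{k\ge3}x_k^{n_3},\qquad P_\xi=\frac{G}{G(\xi)}.
\]
The degree of $G$ is at most $n$ in $x_2$, and at most $n_2+n_3\le3n/4$ in each other variable.

For $x=\xi+y$ with $|y|\le dn^{-1/2}$, write $x_2=\frac12(\zeta_1+\zeta_1^{-1})$ and $R=\frac12(\zeta_2+\zeta_2^{-1})$ with $\zeta_1,\zeta_2=\rho+o(1)$. Each of the two terms in the large parentheses contributes $(\frac14+o(1))\zeta_1^{-n_1}\zeta_2^{-n_2}$. Hence
\[
G(x)=\bigl(\tfrac12+o(1)\bigr)\rho^{-n}\exp\Bigl(\frac{n_1(x_2-2)+n_2(R-2)}{\sqrt3}+n_3\sum_{k\ge3}y_k+O(n|y|^2)\Bigr).
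\]
In particular $G(\xi)=(\frac12+o(1))\rho^{-n}$. On $H$, by \eqref{exp2}, the linear part of the exponent is
\[
\frac{2n_2-n_1}{\sqrt3}\,y_1+\Bigl(\frac{n_2/2-n_1}{\sqrt3}+n_3\Bigr)\sum_{k\ge3}y_k .
\]
Both coefficients are $O(1)$ by the choice of $n_1,n_2,n_3$. This proves (b).

By \eqref{pyth} and \eqref{bernstein},
\begin{equation}\label{Gbound}
|G|\le C\exp\bigl((n_1+1)g(x_2)+n_2g(R)+n_3\Gamma_\xi\bigr)\qquad\text{on }\C^d.
\end{equation}
Here $n_1g(x_2)+n_2g(R)=nU_{n_2/n}-n_1\Gamma_\xi$, $g(x_2)\le U$ and $n_1-n_3\ge n/4$. This proves (a).

On $Q$, \eqref{Gbound} gives $|P_\xi|\le C\rho^ne^{ng(3)/3}\le Ce^{-cn}$, because $\kappa>\frac13$. On $\XH$ both $x_2$ and $R$ lie in $[-1,1]$, so the Cauchy--Schwarz inequality and \eqref{pyth} give
\[
G^2\le|\chi(e^{i\theta_2})|^2\bigl(\Phi_{n_2}(R)^2+(1-x_2^2)\Psi_{n_2}(R)^2\bigr)
\le|\chi(e^{i\theta_2})|^2\bigl((1+\varepsilon)^2+C|R-x_2|\bigr).
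\]
Since $R=x_2$ wherever $D_\xi=0$, we have $|R-x_2|\le CD_\xi$ on $Q$. This proves (c).
\end{proof}

We next localize these polynomials. Let $\nu=8(d+1)$, and let $m$ be an odd integer with $m=n^{3/4}+O(1)$.

\begin{lemma}\label{lem:cut}
For each $\xi\in\Xi$ there is a real polynomial $B_\xi$ in the variables $x_k$, $k\in J_\xi$, of degree $O(m)$, with the following properties. The restriction of $1-P_\xi B_\xi$ to $H$ vanishes to order at least $\nu$ at $\xi$. Moreover $|B_\xi|\le1+o(1)$ on $Q$, and
\begin{equation}\label{Bbound}
|B_\xi|\le C(1+mD_\xi)^{-\nu}\exp\bigl(Cm\min\{D_\xi,\Gamma_\xi\}\bigr)\qquad\text{on }\C^d.
\end{equation}
\end{lemma}
\begin{proof}
Write $y=x-\xi$ and $D=D_\xi$. Use $d-1$ of the variables $y_k$, $k\in J_\xi$, as coordinates on $H$. In these coordinates let $Y$ be the Taylor polynomial of $(1/P_\xi)|_H$ at $\xi$, of total degree $\nu-1$. It has real coefficients. Lemma~\ref{lem:local}(b) and Cauchy's estimates give
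\[
|Y-1|\le C\sum_{j=1}^{\nu-1}(\sqrt n\,D)^j .
\]
Put
\[
V=\prod_{k\in J_\xi}\Bigl(\frac{T_m(y_k/2)}{my_k/2}\Bigr)^2,\qquad W=1-(1-V^\nu)^\nu,\qquad B_\xi=YW .
\]
Since $m$ is odd, $V$ is a polynomial that equals $1$ at $y=0$. So $1-W$ vanishes there to order at least $\nu$, which proves the vanishing claim.

For $t\in[-1,1]$ we have $|T_m(t)|=|\sin(m\arcsin t)|\le\min\{1,m|t|\}$. On the real cube $|y_k|\le2$, which contains $Q$, it follows that $0\le V\le\min\{1,4(mD)^{-2}\}$ and $0\le W\le\min\{1,\nu V^\nu\}$. Hence $|B_\xi|\le C(1+mD)^{-\nu}$ on that cube. This bound is $o(1)$ for $D\ge n^{-5/8}$, while $Y=1+o(1)$ for $D\le n^{-5/8}$. Thus $|B_\xi|\le1+o(1)$ on $Q$.

Finally apply \eqref{bernstein} to $B_\xi$ and to the polynomials $(my_k)^\nu B_\xi$, $k\in J_\xi$. Doing so on $Q$ gives \eqref{Bbound} with $\Gamma_\xi$ in the exponent. Doing so on the larger cube, and using $g(y_k/2)\le D$, gives it with $D$.
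\end{proof}

\begin{proof}[Proof of \eqref{goal}]
Put $q_\xi=P_\xi B_\xi$. It belongs to $\cP_n$, by Lemma~\ref{lem:local}(a) and $m=o(n)$.

\emph{Step 1: the error on $H$.} Put $\Omega=\rho^ne^{(n-d-2)U}$. By Lemma~\ref{lem:weight},
\begin{equation}\label{Omega}
\Omega(x)\ge c\exp\bigl(cn\min\{1,\dist(x,\Xi)\}\bigr)\qquad\text{on }H.
\end{equation}
Fix $\xi$, let $x\in H$ and write $D=D_\xi(x)$. If $D\le n^{-1/2}$, then $|1-q_\xi|\le Ce^{CmD}$ by \eqref{onH}, Lemma~\ref{lem:local}(b) and \eqref{Bbound}. The Schwarz lemma on the set $\{D\le1/m\}\cap H$ improves this to the first inequality below, which is trivial when $D\ge1/m$:
\[
|1-q_\xi|\le C(mD)^\nu e^{CmD}=C(m/n)^\nu(nD)^\nu e^{CmD}\le Cn^{-\nu/4}\,\Omega .
\]
The last step uses \eqref{Omega} and $m=o(n)$. If $D\ge n^{-1/2}$, then Lemma~\ref{lem:local}(a), \eqref{Bbound} and \eqref{onH} give
\[
|q_\xi|\le Cn^{-\nu/4}\rho^n\exp\bigl((n+1)U-(\tfrac n4-Cm)\Gamma_\xi\bigr)\le Cn^{-\nu/4}\,\Omega .
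\]
The sets $\{D_\xi\le n^{-1/2}\}\cap H$ are disjoint, and outside their union $1\le Cn^{-\nu/4}\Omega$ by \eqref{Omega}. Since $\nu/4=2d+2$, we conclude that
\[
\Bigl|1-\sum_{\xi\in\Xi}q_\xi\Bigr|\le Cn^{-2d-2}\rho^ne^{(n-d-2)U}\qquad\text{on }H .
\]
Lemma~\ref{lem:ext} and \eqref{Ubasic} now provide $F\in\cP_n$ such that $q=F+\sum_\xi q_\xi$ equals $1$ on $H$, with
\[
|F|\le Cn^{-2}\rho^n\ \text{ on }\XH,\qquad|F|\le Cn^{-2}\ \text{ on }Q.
\]

\emph{Step 2: high frequencies.} Let $x\in\XH$. Since $U(x)=0$, every $P_\xi(x)$ is $O(\rho^n)$. Call $\xi$ \emph{active} if $D_\xi(x)\le n^{-5/8}$. By \eqref{Bbound}, $q_\xi(x)=o(\rho^n)$ for every inactive $\xi$, uniformly in $x$. The point $\one$ is never active. If $\xi$ is active and $\xi_j=2$, then Lemmas~\ref{lem:local}(c) and~\ref{lem:cut} give
\[
|q_\xi(x)|\le\bigl(2(1+\varepsilon)|\chi(e^{i\theta_j})|+o(1)\bigr)\rho^n .
\]
This proves the second claim in \eqref{goal} when at most one point is active.

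Suppose that another point $\xi'$ is active too. Then $\xi'_j\ne2$, since otherwise $\xi$ and $\xi'$ would differ by $1$ in a coordinate of $J_\xi=J_{\xi'}$. Hence $x_j$ is within $n^{-5/8}$ of $\xi_j'\in\{0,1\}$. Since $\chi(1)=\chi(\pm i)=0$, we get $\chi(e^{i\theta_j})=o(1)$. This applies to every active point, so in this case $q(x)=o(\rho^n)$.

\emph{Step 3: all frequencies.} By Step~1 and Lemma~\ref{lem:local}(c), $q-q_\one=O(n^{-2})$ on $Q$. Markov's inequality then gives $\nabla(q-q_\one)=O(1)$ on $Q$.

If $x\in Q$ and $|x-\one|\ge1/n$, then $-1\le R\le3-2/n$, so $|P_\one|\le T_l(3-2/n)/T_l(3)\le1-c$. Thus $|q(x)|\le1-c+o(1)<1$.

If $x\in Q$ and $|x-\one|\le1/n$, then $3-C/n\le R\le3$, so $c\le P_\one\le1$ and $\partial_kP_\one\ge cn$ for every $k$. By \eqref{Bbound} and Cauchy's estimates, $\nabla B_\one=O(m)$ on this set. Since $B_\one(\one)=1$, it follows that $B_\one=1+o(1)$ there. Hence $q>0$ and $\partial_kq>0$ on this set for every $k$. As $q(\one)=1$, we have $0<q<1$ at its other points. This proves \eqref{goal} and completes the proof of Theorem~\ref{thm:wide}.
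\end{proof}

\end{document}
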